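# An exact step-size threshold for piecewise-constant congestion taxes in repeated routing games with polynomial latencies of degree three or higher

Claude

*Autonomous unpublished manuscript*

**Keywords:** Congestion pricing; Routing games; Multiplicative weights; Replicator dynamics; Delay

## Abstract

We study repeated routing games in which marginal-cost taxes are recomputed from the current flow at least once every $D$ days and are frozen in between. Drivers follow the multiplicative update rule or the discretized replicator dynamics. Farokhi and Johansson (2015) obtained convergence to the social optimum with vanishing step sizes, but only to a neighbourhood of it with a constant step size $\gamma$. Suppose that the latencies are polynomials with non-negative coefficients and degree at most $d\ge3$, and that path latencies stay below $\rho_1$. We prove that both dynamics converge to a socially optimal flow on every network if
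$$d\gamma\rho_1<1-\Big(\frac{d-1}{d+1}\Big)^{1/D},$$
and that the excess social cost on day $n$ is then $o(1/n)$. The threshold is exact: whenever the inequality is strictly reversed, there is a network on which the flows oscillate forever. For general twice continuously differentiable, convex, non-decreasing latencies, we also give a sufficient condition for exact convergence that permits constant step sizes, growing windows and advance notice of the taxes.

## 1. Introduction

### 1.1. Motivation

Pigou (1932) argued that a road user should pay for the delay she causes to others, and Beckmann et al. (1956) proved that such taxes make selfish routing socially optimal. The taxes depend on the flow, so in principle they should change whenever the traffic does. Road authorities revise prices much less often. In Singapore, for example, charges have been reviewed quarterly in the light of measured traffic conditions (Olszewski and Xie, 2005).

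Between two revisions, drivers keep reacting to a price that is out of date. If a heavily taxed road empties during this time, its next tax is too low and the traffic returns. A planner therefore needs to know how long the taxes can be held fixed before the system oscillates. The answer should depend on how fast drivers learn and on how steep the latencies are.

### 1.2. Previous studies

The closest work is that of Farokhi and Johansson (2015), whose model we adopt. They hold marginal-cost taxes fixed over windows of $D$ days. Their Theorem 4 states that, with step sizes $\alpha/(n+\beta)$, the distance from the flow to the set of social optima tends to zero. Their Theorem 5 states that, with a constant step size $\epsilon$, this distance is asymptotically $\mathcal O(\epsilon)$. Neither theorem gives a rate or relates the admissible step size to $D$.

Later pricing schemes secure convergence by adapting the way prices are updated. Ye et al. (2015) select the toll updates and the periods between trials in a trial-and-error procedure with day-to-day dynamics. Maheshwari et al. (2021, 2024) move the tolls towards the observed externalities on a slower timescale than that of the drivers, with vanishing step sizes. The convergence proved for general networks in the second of these papers is local. Vasileiou et al. (2026) analyse a two-timescale incentive law for strongly monotone games with an interior optimum, again with vanishing step sizes.

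Without taxes, Krichene et al. (2014) proved convergence of discounted multiplicative weights to Wardrop equilibria. Large constant step sizes can instead produce cycles and chaos (Palaiopanos et al., 2017; Chotibut et al., 2019; Falniowski and Mertikopoulos, 2024). Piliouras et al. (2026) study the loss of stability on two identical links with monomial latencies, the game on which our counterexample is built. Fischer and Vöcking (2009) give sufficient bounds on the update period of a continuous-time model in which all latency information is refreshed only periodically. In our model the latencies are fresh and only the taxes are stale.

The dynamics also resemble optimization methods with delayed gradients. Constant step sizes for such methods are analysed by Bertsekas and Tsitsiklis (1989) and Feyzmahdavian et al. (2015). Gradient sliding (Lan, 2016) freezes the gradient of one summand for several steps, and Chraibi et al. (2024) tolerate arbitrary delays. These last two methods modify the update itself, which a planner cannot do on behalf of the drivers. We know of no earlier work that determines the worst-case threshold for global convergence under piecewise-constant taxes.

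### 1.3. Contributions

We leave the policy and the two learning rules unchanged and prove three results.

Theorem 1 treats polynomial latencies with non-negative coefficients and degree at most $d\ge3$, which include those of the Bureau of Public Roads. Below the threshold in the abstract, a constant step size gives convergence to a single socially optimal flow, with excess cost $o(1/n)$. The threshold involves the network only through the latency bound $\rho_1$.

Theorem 2 shows that, for every $d\ge2$ and every $D$, convergence fails on some network as soon as the threshold is exceeded.

Theorem 3 treats all twice continuously differentiable, convex, non-decreasing latencies. It needs only that the step sizes be non-summable, that their sum over a window be small enough, and that the replicator flows stay positive. It extends Theorem 4 of Farokhi and Johansson (2015), and for small constant step sizes it replaces the neighbourhood in their Theorem 5 by exact convergence.

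The exact threshold concerns taxes that enter the drivers' update as soon as they are computed (see Remark 1). For delayed taxes and for $d\le2$ we obtain only sufficient conditions. For $d=2$ without delay, our condition is within ten percent of the best possible.

The main new step is Lemma 4, a descent inequality for a whole window. Its proof adds up smoothness inequalities with explicit weights, in the spirit of Drori and Teboulle (2014). At the threshold this leaves no quadratic margin, while the metric of the dynamics changes from day to day. The resulting error comes from paths that are gaining flow. Such paths are cheaper than average, so their curvature is below the worst case, and this gain pays for the error. We also use the relative entropy argument of Losert and Akin (1983) and Bauschke et al. (2017), and the standard bookkeeping for delays of Bertsekas and Tsitsiklis (1989).

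### 1.4. Organization

Section 2 defines the routing game. Section 3 describes the dynamics and contains the theorems. Section 4 evaluates the bounds, and Section 5 lists open questions. The two longer lemmas are proved in the appendices.

## 2. Routing game

The network is a directed graph with edge set $\mathcal E$, in which parallel edges are allowed. Each of finitely many source–destination pairs $k$ has a demand $F_k>0$ and a non-empty set $\mathcal P_k$ of simple paths. Let $\mathcal P$ be the disjoint union of these sets. A flow $f\in\mathbb R_{\ge0}^{\mathcal P}$ is feasible if $\sum_{p\in\mathcal P_k}f_p=F_k$ for every $k$. It induces the edge flows $\phi_e=\sum_{p\ni e}f_p$ and the path latencies $\ell_p(f)=\sum_{e\in p}\tilde\ell_e(\phi_e)$. The following assumption is in force throughout.

**Assumption 1.** Every edge latency $\tilde\ell_e$ is non-negative, twice continuously differentiable, convex and non-decreasing.

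**Definition 1** (*Degree*). The game has degree at most $d$ if $\tilde\ell_e(\phi)=\sum_{i=0}^d\alpha_{e,i}\phi^i$ with $\alpha_{e,i}\ge0$ for every edge $e$.

**Example 1** (*Bureau of Public Roads*). A latency of the form $t_e(1+0.15(\phi/\phi_e^{\rm cap})^4)$, with free-flow time $t_e$ and capacity $\phi_e^{\rm cap}$, has degree four. □

The social cost is $C(f)=\sum_e\phi_e\tilde\ell_e(\phi_e)$. A feasible flow is *socially optimal* if it attains the minimum $C^*$ of $C$ over feasible flows. The marginal-cost taxes on edges and paths are $\tilde\eta_e(\phi)=\phi\tilde\ell_e'(\phi)$ and $\eta_p(f)=\sum_{e\in p}\tilde\eta_e(\phi_e)$. We split the social cost as
$$C=B+H,\qquad B(f)=\sum_e\int_0^{\phi_e}\tilde\ell_e(s)\,\mathrm ds,\qquad H(f)=\sum_e\int_0^{\phi_e}\tilde\eta_e(s)\,\mathrm ds .$$
Then $\nabla B=\ell$ and $\nabla H=\eta$. By Assumption 1, both functions are convex and twice continuously differentiable. For $G\in\{B,H\}$ and $v=f-f'$, we write
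$$G(f\|f')=G(f)-G(f')-\nabla G(f')^\top v=\int_0^1(1-t)\,v^\top\nabla^2G(f'+tv)\,v\,\mathrm dt\ \ge0 .\tag{1}$$
If the game has degree at most $d$, comparing monomials gives
$$\eta_p\le d\,\ell_p,\qquad \nabla^2H\preceq d\,\nabla^2B,\qquad H(f\|f')\le d\,B(f\|f').\tag{2}$$

## 3. Repeated routing game

The game is played on days $n=1,2,\dots$, starting from a feasible flow $f[1]$ with positive entries. On day $n$, the drivers assign to path $p$ the cost $c_p[n]=\ell_p(f[n])+\tau_p[n]$, where $\tau_p[n]$ is the tax. They then revise their routes by one of the following rules, with step size $\gamma_n>0$.

**Algorithm 1** (*Multiplicative update rule*). For $p\in\mathcal P_k$,
$$f_p[n+1]=F_k\frac{f_p[n]\,e^{-\gamma_nc_p[n]}}{\sum_{p'\in\mathcal P_k}f_{p'}[n]\,e^{-\gamma_nc_{p'}[n]}} .$$

**Algorithm 2** (*Discretized replicator dynamics*). For $p\in\mathcal P_k$,
$$f_p[n+1]=f_p[n]-\gamma_nf_p[n]\Big(c_p[n]-\sum_{p'\in\mathcal P_k}\frac{f_{p'}[n]}{F_k}c_{p'}[n]\Big).$$

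Farokhi and Johansson (2015) write $\gamma_n=\epsilon[n]/(\rho_1+\rho_2)$, where $\rho_1$ and $\rho_2$ bound the path latencies and the path taxes along the trajectory. They start from the uniform flow.

**Assumption 2.** The flows generated by Algorithm 2 remain positive.

This holds if $\gamma_nc_p[n]<1$ for all $p$ and $n$. Algorithm 1 always preserves positivity.

The taxes are zero before some day $n_0$. From then on,
$$\tau_p[n]=\eta_p(f[o(n)]),$$
where the *observation day* $o(n)\le n$ is non-decreasing and tends to infinity.

**Definition 2** (*$D$-window policy*). In a $D$-window policy there are revision days $n_0=t_1<t_2<\cdots$ with $t_{j+1}-t_j\le D$, and $o(n)$ is the last revision day not later than $n$. The policy is *periodic* if $t_j=jD$.

**Remark 1.** The periodic policy, $o(n)=D\lfloor n/D\rfloor$, is the one analysed by Farokhi and Johansson (2015); see the formula preceding their Lemma 2. Under it, a newly announced tax is already used when the drivers choose the next day's routes. In the pseudocode of that paper the new tax enters one day later, so that $o(n)=D\lfloor(n-1)/D\rfloor$. Theorem 3 covers both conventions.

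To measure the staleness of the taxes, let
$$I_n=\{j:o(n)\le j\le n\}\cup\{j>n:o(j)\le n\},\qquad\Theta_n=\sum_{j\in I_n}\gamma_j .$$
For a $D$-window policy, $I_n$ is the window that contains day $n$.

We first put both algorithms in one form, with no remainder term.

**Lemma 1.** *For either algorithm there are weights $m_p[n]>0$, lying between $f_p[n]$ and $f_p[n+1]$, such that*
$$f_p[n]-f_p[n+1]=m_p[n]u_p[n],\qquad u_p[n]=\gamma_n(c_p[n]-\lambda_k[n]),\qquad p\in\mathcal P_k,$$
*where $\lambda_k[n]$ is the $m[n]$-weighted mean of $c[n]$ over $\mathcal P_k$. For Algorithm 2, $m[n]=f[n]$. For Algorithm 1, $f_p[n+1]=f_p[n]e^{-u_p[n]}$ and*
$$\sqrt{f_p[n]f_p[n+1]}\le m_p[n]\le\tfrac12(f_p[n]+f_p[n+1]).$$

**Proof.** For Algorithm 2 this is the definition. For Algorithm 1, write the normalizing factor as $e^{\gamma_n\lambda_k[n]}$ and set $m_p[n]=f_p[n](1-e^{-u_p[n]})/u_p[n]$, with $m_p[n]=f_p[n]$ if $u_p[n]=0$. This is the logarithmic mean of $f_p[n]$ and $f_p[n+1]$, which lies between their geometric and arithmetic means. Conservation of demand gives $\sum_{p\in\mathcal P_k}m_p[n]u_p[n]=0$, which identifies $\lambda_k[n]$. □

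Let $\langle\xi,\zeta\rangle_n=\sum_pm_p[n]\xi_p\zeta_p$, with norm $\|\cdot\|_n$. The progress made on day $n$ is measured by
$$V_n=c[n]^\top(f[n]-f[n+1])=\|u[n]\|_n^2/\gamma_n .$$
Let $g_e[n]=\sum_{p\ni e}m_p[n]$. We will repeatedly use the Cauchy–Schwarz and Young inequalities in the forms
$$\Big(\sum_{p\ni e}m_p[n]\xi_p\Big)^2\le g_e[n]\sum_{p\ni e}m_p[n]\xi_p^2,\qquad i\,y^{i-1}g\le g^i+(i-1)y^i,\tag{3}$$
for $y,g\ge0$ and integers $i\ge1$.

**Lemma 2.** *There are constants $L_B,L_H>0$ with the following property. For every $n$, every $\xi\in\mathbb R^{\mathcal P}$ and every $f$ in the convex hull of the trajectory, the vector $v=(m_p[n]\xi_p)_p$ satisfies*
$$v^\top\nabla^2B(f)v\le L_B\|\xi\|_n^2,\qquad v^\top\nabla^2H(f)v\le L_H\|\xi\|_n^2 .$$
*With $F=\sum_kF_k$, any $L_B\ge F\max_p\sum_{e\in p}\max_{[0,F]}\tilde\ell_e'$ and $L_H\ge F\max_p\sum_{e\in p}\max_{[0,F]}\tilde\eta_e'$ will do. If the game has degree at most $d$ and $\ell_p(f[n])\le\rho_1$ for all $p$ and $n$, one may take $L_B=d\rho_1$ and $L_H=d^2\rho_1$.*

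**Proof.** By (3),
$$v^\top\nabla^2B(f)v\le\sum_pm_p[n]\xi_p^2\sum_{e\in p}g_e[n]\,\tilde\ell_e'(\phi_e),$$
and the same holds for $H$ with $\tilde\eta_e'$. By Lemma 1, $m[n]$ is dominated entrywise by a point of the convex hull. Hence $g_e[n]\le F$, which proves the general claim.

In the polynomial case, (3) gives $g_e[n]\tilde\ell_e'(\phi_e)\le\tilde\ell_e(g_e[n])+(d-1)\tilde\ell_e(\phi_e)$. The path latencies are convex and monotone, so the sum over $e\in p$ is at most $d\rho_1$. The bound for $H$ follows from (2). □

The next lemma reduces convergence to a descent property.

**Lemma 3.** *Suppose that $\sum_n\gamma_n=\infty$, $\sup_n\Theta_n<\infty$ and $\sum_nV_n<\infty$. Suppose also that, from some day on, there is a non-increasing sequence $E_n\ge C(f[n])$ with $\sum_n\gamma_n(E_n-C(f[n]))<\infty$. Then $f[n]$ converges to a socially optimal flow, and*
$$C(f[n])-C^*=o\Big(1\Big/\sum_{j\le n}\gamma_j\Big).\tag{4}$$

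**Proof.** The argument is given in Appendix A. □

Suppose that the taxes equal $\eta(f[t])$ on days $t,\dots,t+D-1$. Expanding $B$ day by day, and $H$ once at $f[t]$, gives
$$C(f[t])-C(f[t+D])=\sum_{n=t}^{t+D-1}\big(V_n-B(f[n+1]\|f[n])\big)-H(f[t+D]\|f[t]).\tag{5}$$
The last term is the price of freezing the taxes. Define
$$a(d,D)=1-\Big(\frac{d-1}{d+1}\Big)^{1/D}.$$

**Lemma 4.** *Let the game have degree at most $d\ge3$. Suppose that $\gamma_n=\gamma$ and $\tau[n]=\eta(f[t])$ for $t\le n<t+D$, and that $\ell_p(f[n])\le\rho_1$ for all $p$ and $t\le n\le t+D$. If $d\gamma\rho_1<a(d,D)$, then both algorithms satisfy*
$$C(f[t])-C(f[t+D])\ge\frac{d+1}2\big(a(d,D)-d\gamma\rho_1\big)\sum_{n=t}^{t+D-1}V_n .$$

**Proof.** The argument is given in Appendix B. □

Our main theorem follows from the last two lemmas.

**Theorem 1.** *Let the game have degree at most $d\ge3$. Consider a $D$-window policy and a constant step size $\gamma$, and suppose that $\ell_p(f[n])\le\rho_1$ for all $p$ and $n$. If*
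$$d\gamma\rho_1<a(d,D),\tag{6}$$
*then, under either algorithm, $f[n]$ converges to a socially optimal flow and $C(f[n])-C^*=o(1/n)$. Moreover, the social cost is non-increasing along the revision days.*

**Proof.** By (2) and (6),
$$\gamma c_p[n]\le(d+1)\gamma\rho_1<\frac{d+1}d\,a(d,1)=\frac2d<1,$$
so Assumption 2 holds automatically.

Since $a(d,\cdot)$ is decreasing, Lemma 4 applies to every window and to every initial part of a window. Hence $E_n=C(f[o(n)])$ is non-increasing and $E_n\ge C(f[n])$. Summing the lemma over all windows gives $\sum_nV_n<\infty$.

By (5), $E_n-C(f[n])\le\sum_{j=o(n)}^{n-1}V_j$, so $\sum_n(E_n-C(f[n]))\le D\sum_jV_j<\infty$. Finally, $\Theta_n\le\gamma D$. Lemma 3 now gives the result. □

The latency bound can always be met by taking $\rho_1$ to be the largest path latency over all feasible flows. By (2), $\rho_2=d\rho_1$ is then a valid bound on the taxes. With this choice, (6) reads $\epsilon<(1+1/d)\,a(d,D)$ in the notation of Farokhi and Johansson (2015).

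We next show that the right-hand side of (6) cannot be increased.

**Theorem 2.** *Let $d\ge2$ and $D\ge1$, and let $\gamma,\rho_1>0$ satisfy $d\gamma\rho_1>a(d,D)$. For each algorithm, there is a game of degree $d$ with one source–destination pair for which the following holds under the periodic policy, the constant step size $\gamma$ and the uniform initial flow. The flows stay positive, $\ell_p(f[n])\le\rho_1$ for all $p$ and $n$, and $f[n+2D]=f[n]$ for all $n\ge D$. Furthermore, $C(f[jD])-C^*$ is a positive constant for $j\ge1$.*

**Proof.** Let the demand be $2$. Two edges leave the source, each with latency $b\phi^d/(d\gamma)$, where $b$ is chosen below. The end of edge $i\in\{1,2\}$ is joined to the destination by $J_i$ parallel edges of zero latency.

Paths that share their first edge have equal costs and equal flows. The state is therefore a number $y$, the flows on the two first edges being $1+y$ and $1-y$. Social optimality means $y=0$. The uniform flow has $y[1]=(J_1-J_2)/(J_1+J_2)$, which can be any rational number in $(-1,1)$.

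If the taxes were computed in state $y'$, then $\gamma$ times the cost difference between the two routes is
$$h=\frac bd\big[(1+y)^d-(1-y)^d\big]+b\big[(1+y')^d-(1-y')^d\big].$$
The next state is $\tanh(\operatorname{artanh}y-h/2)$ under Algorithm 1 and $y-(1-y^2)h/2$ under Algorithm 2. Both maps are smooth near the origin and odd in $(y,y')$. Both have the linearization $(1-b)y-bd\,y'$.

It follows that the map $\Phi_b$ from one revision day to the next is smooth and odd, with
$$\Phi_b'(0)=(d+1)(1-b)^D-d .$$
This derivative is strictly decreasing in $b\in(0,1)$ and equals $-1$ at $b=a(d,D)$. The initial untaxed days give $y[D]=\Psi_b(y[1])$, where $\Psi_b$ is smooth and odd and $\Psi_b'(0)=(1-b)^{D-1}$.

Fix $0<b_1<a(d,D)<b_2<\min\{1,d\gamma\rho_1\}$, and take a small rational $y[1]>0$. Then $y_b=\Psi_b(y[1])$ is positive for all $b\in[b_1,b_2]$. The continuous function $b\mapsto\Phi_b(y_b)+y_b$ is positive at $b_1$ and negative at $b_2$. Choose $b$ to be one of its zeros.

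Then $y[2D]=-y[D]\ne0$, and oddness gives $y[3D]=y[D]$. The orbit is thus $2D$-periodic from day $D$ on, and its social cost on revision days is a constant larger than $C^*$. Finally, $\sup_n|y[n]|=\mathcal O(y[1])$ uniformly in $b\in[b_1,b_2]$. For small enough $y[1]$, the flows are therefore positive and the latencies are at most $b_2(1+\sup_n|y[n]|)^d/(d\gamma)\le\rho_1$. □

We now turn to general latencies, step sizes and observation days.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $L_B,L_H$ be as in Lemma 2. If*
$$\sum_n\gamma_n=\infty,\qquad\limsup_{n\to\infty}\,(L_B\gamma_n+L_H\Theta_n)<2,\tag{7}$$
*then, under either algorithm, $f[n]$ converges to a socially optimal flow at the rate (4).*

**Proof.** Consider large $n$. Expanding $B$ and $H$ at $f[n]$ gives
$$\begin{aligned}C(f[n+1])-C(f[n])={}&-V_n+B(f[n+1]\|f[n])+H(f[n+1]\|f[n])\\&+\big(\eta(f[n])-\eta(f[o(n)])\big)^\top(f[n+1]-f[n]).\end{aligned}$$
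By (1) and Lemma 2, the two divergences add up to at most $\frac12(L_B+L_H)\gamma_nV_n$.

Write the difference of taxes as a sum of daily increments, and each increment as an integral of $\nabla^2H$. By the Cauchy–Schwarz inequality for $\nabla^2H$ and Lemma 2, the last term is at most
$$L_H\sum_{j=o(n)}^{n-1}\sqrt{\gamma_jV_j\,\gamma_nV_n}\le\frac{L_H}2\sum_{j=o(n)}^{n-1}(\gamma_jV_n+\gamma_nV_j).\tag{8}$$
Define
$$E_n=C(f[n])+\frac{L_H}2\sum_{j<n}V_j\sum_{i\ge n:\ o(i)\le j}\gamma_i .$$
From day $n$ to day $n+1$, the double sum gains $V_n\sum_{i>n:\,o(i)\le n}\gamma_i$ and loses $\gamma_n\sum_{j=o(n)}^{n-1}V_j$. Therefore
$$E_{n+1}-E_n\le-\big(1-\tfrac12(L_B\gamma_n+L_H\Theta_n)\big)V_n .$$
By (7), $E_n$ is eventually non-increasing, $\sum_nV_n<\infty$ and $\Theta_n$ is bounded.

If $j<n\le i$ and $o(i)\le j$, then both $n$ and $i$ belong to $I_j$. Hence $\sum_n\gamma_n(E_n-C(f[n]))\le\frac{L_H}2\sum_j\Theta_j^2V_j<\infty$, and Lemma 3 applies. □

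**Remark 2** (*Vanishing step sizes*). If $n-o(n)$ is bounded, every non-summable sequence $\gamma_n\to0$ satisfies (7). This includes the step sizes in Theorem 4 of Farokhi and Johansson (2015). The windows may also grow. For $\gamma_n=\alpha/(n+\beta)$ and revision days $\lceil r^j\rceil$ with $r>1$, we have $\Theta_n\to\alpha\ln r$. Thus $\mathcal O(\log n)$ revisions in $n$ days suffice whenever $\alpha L_H\ln r<2$.

**Remark 3** (*Constant step sizes*). For a $D$-window policy, (7) holds if $\gamma(L_B+DL_H)<2$. For degree at most $d$, this becomes
$$d\gamma\rho_1<\frac2{dD+1}.\tag{9}$$
Since $1-e^{-z}\le2z/(2+z)$ for $z\ge0$, we have $a(2,D)\le2\ln3/(2D+1)$. By Theorem 2, condition (9) is therefore within a factor $\ln3<1.1$ of the best possible when $d=2$.

**Remark 4** (*One day of delay*). Let $w_n\in[1,2]$. In (8) we may use the bound $\gamma_jV_nw_j/w_n+\gamma_nV_jw_n/w_j$, and in $E_n$ we may replace $\gamma_i$ by $\gamma_iw_i/w_j$. The same proof then gives Theorem 3 with $\sum_{j\in I_n}\gamma_jw_j/w_n$ in place of $\Theta_n$.

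For $o(n)=D\lfloor(n-1)/D\rfloor$ and a constant step size, take $w_n=2$ on multiples of $D$ and $w_n=1$ elsewhere. If $n$ is not a multiple of $D$, then $I_n$ has $D+1$ days, two of which are multiples. Otherwise it has $2D+1$ days, three of which are multiples. The weighted sum is at most $(D+3)\gamma$ in both cases. Hence $\gamma(L_B+(D+3)L_H)<2$ suffices for exact convergence.

## 4. Numerical results

We evaluate the bounds for the latencies of Example 1, with $d=4$, $\rho_2=4\rho_1$ and $\epsilon=\gamma(\rho_1+\rho_2)$. The entries of Table 1 come from the formulas above, not from simulation.

**Table 1.** Upper limits on $\epsilon$ that guarantee convergence on every network (rounded).

| Window length $D$ | 1 | 7 | 30 | 90 |
|---|---|---|---|---|
| Exact threshold, $\frac54(1-0.6^{1/D})$ | 0.500 | 0.0880 | 0.0211 | 0.00707 |
| Condition (9), $2.5/(4D+1)$ | 0.500 | 0.0862 | 0.0207 | 0.00693 |
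| One day of delay (Remark 4), $2.5/(4D+13)$ | 0.147 | 0.0610 | 0.0188 | 0.00670 |

A planner can also read the threshold as a limit on the window length. If the drivers have $\epsilon=0.05$, then (6) becomes $0.96^D>0.6$. Revising the taxes at least every twelve days then yields the social optimum on every network. With thirteen-day windows, some network of degree four oscillates forever.

## 5. Conclusions

Piecewise-constant marginal-cost taxes can attain the social optimum exactly even when the drivers' step size does not vanish. For polynomial latencies with non-negative coefficients and degree at most $d\ge3$, we determined the worst-case threshold on the step size for every window length, except for the case of equality in (6). For general convex latencies and delayed taxes, we gave a sufficient condition.

The exact thresholds for $d\le2$ and for delayed taxes remain open. Our rates are asymptotic, and bounds with explicit constants would be useful for studying time-varying demand.

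## Appendix A. Proof of Lemma 3

Let $\bar f$ be a limit point of $f[n]$. Since $E_n$ is non-increasing and dominates $C(f[n])$, we have $E_n\ge C(\bar f)$. Put
$$Z_n=\sum_{p:\bar f_p>0}\bar f_p\ln\frac{\bar f_p}{f_p[n]}\ \ge0 .$$
By Pinsker's inequality and continuity, $Z_n\to0$ along a subsequence if and only if $f[n]\to\bar f$ along it. In particular, there is $z_0>0$ such that $Z_n\le z_0$ implies $f[n]\ge\bar f/2$ entrywise.

Suppose that $n$ is large and $Z_n\le z_0$. For Algorithm 1, $Z_{n+1}-Z_n=\sum_p\bar f_pu_p[n]$. For Algorithm 2,
$$\sum_p\bar f_pu_p[n]^2\le2\gamma_nV_n ,$$
and the right-hand side tends to zero because $\gamma_n\le\Theta_n$ is bounded. So $|u_p[n]|\le\frac12$ on the support of $\bar f$, and there $-\ln(1-u)\le u+u^2$. In both cases,
$$Z_{n+1}-Z_n\le\sum_p\bar f_pu_p[n]+2\gamma_nV_n .$$

By Lemma 1, $\sum_pm_p[n]u_p[n]=0$ and $|f_p[n]-m_p[n]|\le m_p[n]|u_p[n]|$. Hence
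$$\sum_p\bar f_pu_p[n]=\gamma_nc[n]^\top(\bar f-f[n])+\sum_p(f_p[n]-m_p[n])u_p[n]\le\gamma_nc[n]^\top(\bar f-f[n])+\gamma_nV_n .$$
Convexity of $B$ at $f[n]$ and of $H$ at $f[o(n)]$ gives
$$c[n]^\top(\bar f-f[n])\le C(\bar f)-C(f[n])+H(f[n]\|f[o(n)]).$$
By (1), the triangle inequality for the seminorm defined by $\nabla^2H$, and Lemma 2,
$$H(f[n]\|f[o(n)])\le\frac{L_H}2\Big(\sum_{j=o(n)}^{n-1}\sqrt{\gamma_jV_j}\Big)^2\le\frac{L_H}2\,\Theta_n\sum_{j=o(n)}^{n-1}V_j .$$
Multiplied by $\gamma_n$, the last expression is summable in $n$, because $\sum_{n>j:\,o(n)\le j}\gamma_n\le\Theta_j$. Altogether,
$$Z_{n+1}\le Z_n-\gamma_n\big(E_n-C(\bar f)\big)+r_n\qquad\text{for large $n$ with }Z_n\le z_0,\tag{A.1}$$
where
$$r_n=3\gamma_nV_n+\gamma_nH(f[n]\|f[o(n)])+\gamma_n\big(E_n-C(f[n])\big)$$
is non-negative and summable.

Given $z\in(0,z_0]$, choose a large $N$ with $Z_N\le z/2$ and $\sum_{n\ge N}r_n\le z/2$. Induction on (A.1) gives $Z_n\le z$ for all $n\ge N$. Thus $f[n]\to\bar f$. Summing (A.1) also gives
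$$\sum_n\gamma_n\big(E_n-C(\bar f)\big)<\infty .\tag{A.2}$$

We now show that $\bar f$ is optimal. Since $o(n)\to\infty$, we have $c[n]\to\nabla C(\bar f)$. Also $m[n]\to\bar f$, so $\lambda_k[n]$ tends to $\bar\lambda_k=\sum_{p\in\mathcal P_k}\bar f_p\nabla_pC(\bar f)/F_k$.

If $\nabla_pC(\bar f)<\bar\lambda_k$ for some $p\in\mathcal P_k$, then $f_p[n+1]\ge(1+\theta\gamma_n)f_p[n]$ for some $\theta>0$ and all large $n$. This is impossible, because $f_p[n]$ is positive and bounded while $\sum_n\gamma_n=\infty$. Therefore every feasible $f$ satisfies
$$\nabla C(\bar f)^\top f\ge\sum_k\bar\lambda_kF_k=\nabla C(\bar f)^\top\bar f ,$$
and $\bar f$ is socially optimal by convexity.

Finally, $E_n-C^*$ is non-increasing, and it tends to zero by (A.2). For large $N$ and $n\ge N$,
$$(E_n-C^*)\sum_{j=N}^n\gamma_j\le\sum_{j\ge N}\gamma_j(E_j-C^*).$$
Letting $n\to\infty$ and then $N\to\infty$ proves (4). □

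## Appendix B. Proof of Lemma 4

Multiplying all latencies by $\gamma$ reduces the claim to the case $\gamma=1$. We also relabel day $t$ as day $0$. Put
$$\vartheta=\frac{d-1}{d+1}\ge\frac12,\qquad a=a(d,D),\qquad q=1-a,\qquad s_n=1-q^n,\qquad a_0=d\rho_1<a ,$$
so that $q^D=\vartheta$. By (2), all costs in the window lie in $[0,R]$, where $R=(d+1)\rho_1<4a/3$.

Let $x[n]$ be obtained from $c[0]$ by subtracting, on each $\mathcal P_k$, its $m[n]$-weighted mean. Then $x[0]=u[0]$, and all entries of $x[n]$ and $u[n]$ have absolute value at most $R$. Write $y^-=\max\{-y,0\}$. We have $V_n=\|u[n]\|_n^2$, and we define
$$W_n=\langle u[n],x[n]\rangle_n,\qquad U_n=\|x[n]\|_n^2,\qquad T_n=\sum_pm_p[n]\,(x_p[n]^-)^3,$$
$$\delta_n=B(f[n+1]\|f[n]),\qquad X_n=B(f[n]\|f[0]).$$

The vector $\ell(f[0])-\ell(f[n])=c[0]-c[n]$ differs from $x[n]-u[n]$ by a constant on each $\mathcal P_k$. Such constants are orthogonal to $u[n]$ and $x[n]$ in $\langle\cdot,\cdot\rangle_n$. Hence
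$$X_{n+1}-X_n=\delta_n+\langle c[0]-c[n],u[n]\rangle_n=\delta_n+W_n-V_n .\tag{B.1}$$

**Step 1: two estimates for $B$.** Let $\phi_e[n]$ be the edge flows on day $n$, and abbreviate $\sum_{e\in p}\sum_{i=1}^d$ by $\sum^p$. As in Lemma 2, for $0\le n<D$ and $0\le j\le D$,
$$\textstyle\sum^p\alpha_{e,i}\,g_e[n]^i\le\rho_1,\qquad\sum^p(i-1)\alpha_{e,i}\,\phi_e[j]^i\le(d-1)\rho_1 .\tag{B.2}$$
On day $0$ we can say more. We have $i-1\le\vartheta(i+1)$ for $i\le d$, and $c_p[0]\le R-x_p[n]^-$ because a weighted mean of costs is at most $R$. Since $\vartheta R=(d-1)\rho_1$,
$$\textstyle\sum^p(i-1)\alpha_{e,i}\,\phi_e[0]^i\le\vartheta c_p[0]\le(d-1)\rho_1-\vartheta\,x_p[n]^- .\tag{B.3}$$

By (1), (3) and the convexity of $y\mapsto y^i$,
$$\delta_n\le\frac12\sum_pm_p[n]u_p[n]^2\,{\textstyle\sum^p}\alpha_{e,i}\Big(g_e[n]^i+(i-1)\frac{2\phi_e[n]^i+\phi_e[n+1]^i}3\Big).$$
With (B.2), (B.3) and $u[0]=x[0]$, this gives the first estimate:
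$$\delta_n\le\frac{a_0}2V_n,\qquad\delta_0\le\frac{a_0}2V_0-\frac\vartheta3T_0 .\tag{B.4}$$

The second estimate refines the usual lower bound on the divergence of a smooth convex function (Nesterov, 2004, Theorem 2.1.5). Fix an edge $e$ that lies on some path, and a monomial $\alpha\phi^i$ of its latency with $\alpha>0$ and $i\ge1$. Write $\phi_0=\phi_e[0]$ and $\phi_n=\phi_e[n]$, both of which are positive. Set
$$z=\alpha(\phi_0^i-\phi_n^i),\qquad M^i=\tfrac13(\phi_0^i+2\phi_n^i).$$
The contribution of this monomial to $X_n$ is
$$\chi=\alpha\int_{\phi_0}^{\phi_n}(y^i-\phi_0^i)\,\mathrm dy=\frac{z^2}{\alpha i}\int_0^1t\big((1-t)\phi_0^i+t\phi_n^i\big)^{1/i-1}\mathrm dt\ge\frac{z^2}{2\alpha iM^{i-1}} .$$
The last step is Jensen's inequality for the density $2t$, whose mean is $2/3$. Consequently,
$$z\bar\xi\le\chi+\tfrac12\alpha iM^{i-1}\bar\xi^2\qquad\text{for every real }\bar\xi .$$

Take $\bar\xi=\sigma\sum_{p\ni e}m_p[n]x_p[n]$ with $\sigma\in\mathbb R$, and sum over all edges and monomials. The left-hand sides add up to $\sigma\langle c[0]-c[n],x[n]\rangle_n=\sigma(U_n-W_n)$. By (3),
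$$\sigma(U_n-W_n)\le X_n+\frac{\sigma^2}2\sum_pm_p[n]x_p[n]^2\,{\textstyle\sum^p}\alpha_{e,i}\Big(g_e[n]^i+(i-1)\frac{\phi_e[0]^i+2\phi_e[n]^i}3\Big).$$
Using (B.2), (B.3) and $a_0<a$, we obtain
$$X_n\ge\sigma(U_n-W_n)-\frac{\sigma^2}2\Big(aU_n-\frac\vartheta3T_n\Big).\tag{B.5}$$

**Step 2: combining the estimates.** For $0\le n<D$, define
$$\kappa_n=\frac{1+q^{D-1-n}}{s_{n+1}},\qquad A_n=\frac{1+q}2\kappa_n,\qquad\beta_n=\frac{q^n-q^{D-1-n}}2 ,$$
and let $\nu_n=\kappa_{n-1}-\kappa_n$ for $1\le n<D$. Note that $\kappa_{D-1}=2/(1-\vartheta)=d+1$. From the identity $\kappa_{n-1}s_n=q\kappa_ns_{n+1}+a$ we get
$$\frac{\nu_ns_n}a=1-\kappa_n+2A_nq^n=\frac{q^n\Gamma_n}{s_{n+1}},\qquad\Gamma_n=1+q^{D-1-n}(1+q-q^{-n}).\tag{B.6}$$
Since $q^{-n}\le q/\vartheta\le2q\le1+q$, we have $\Gamma_n\ge1$. Thus $\nu_n>0$, $\kappa_n\ge d+1$ and $A_n\ge2$.

Summation by parts, with $X_0=0$, gives
$$dX_D=\sum_{n=0}^{D-1}(\kappa_n-1)(X_{n+1}-X_n)-\sum_{n=1}^{D-1}\nu_nX_n .$$
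Together with (5), (2) and (B.1), this yields
$$C(f[0])-C(f[D])\ge\sum_{n=0}^{D-1}\big[\kappa_n(V_n-\delta_n)-(\kappa_n-1)W_n\big]+\sum_{n=1}^{D-1}\nu_nX_n .$$
By (B.4), $\kappa_n(V_n-\delta_n)\ge A_nV_n+\frac{d+1}2(a-a_0)V_n$, with an additional term $\kappa_0\vartheta T_0/3$ when $n=0$. We bound $X_n$ by (B.5) with $\sigma=s_n/a$, and we set
$$S_0=\frac{\vartheta\kappa_0}3,\qquad S_n=\frac{\vartheta\nu_ns_n^2}{6a^2}\quad(1\le n<D).$$

Leave aside the terms $\frac{d+1}2(a-a_0)V_n$. By (B.6), what remains for a day $n\ge1$ is
$$A_nV_n-2A_nq^nW_n+\frac{1+q^n}2(1-\kappa_n+2A_nq^n)U_n+S_nT_n .$$
Completing the square leaves $U_n$ with the coefficient
$$A_nq^n-\tfrac12(\kappa_n-1)(1+q^n)=\tfrac12(1+q^n-\kappa_ns_{n+1})=\beta_n .$$
For $n=0$ we have $V_0=W_0=U_0$ and $A_0-\kappa_0+1=\beta_0$. It therefore suffices to prove that
$$Q:=\sum_{n=0}^{D-1}\Big[A_n\big\|u[n]-q^nx[n]\big\|_n^2+\beta_nU_n+S_nT_n\Big]\ge0 .\tag{B.7}$$
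If $D=1$, then $\beta_0=0$ and we are done. From now on $D\ge2$, so that $q\ge2^{-1/2}>0.7$ and $R<0.4$.

**Step 3: the drift of the weights.** The $\beta_n$ sum to zero, so only changes in $U_n$ matter. We have $\beta_n=b_n-b_{n-1}$, where
$$b_n=\frac{(1-q^{n+1})(1-q^{D-1-n})}{2a},\qquad b_{-1}=b_{D-1}=0 .$$
The two powers of $q$ have product $\vartheta$. Hence
$$0\le b_n\le\frac{(1-\sqrt\vartheta)^2}{2a}<\frac{0.043}a .$$

Let $Y_n=\sum_k\min_{\lambda\in\mathbb R}\sum_{p\in\mathcal P_k}f_p[n](c_p[0]-\lambda)^2$. Then
$$\sum_{n=0}^{D-1}\beta_nU_n=\sum_{n=0}^{D-1}\big[b_n(U_n-Y_{n+1})+b_{n-1}(Y_n-U_n)\big].$$
Choosing the $m[n]$-weighted means in the definition of $Y_{n+1}$ gives
$$U_n-Y_{n+1}\ge\sum_pm_p[n]x_p[n]^2\Big(1-\frac{f_p[n+1]}{m_p[n]}\Big).$$

Next, let $\tilde x$ be $c[0]$ centred with the weights $f[n]$. Then $Y_n=\sum_pf_p[n]\tilde x_p^2$ and $\langle\tilde x,x[n]\rangle_n=U_n$. Summing the inequality $f\tilde x^2\ge2m\tilde xx-m^2x^2/f$ over the paths gives
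$$Y_n-U_n\ge\sum_pm_p[n]x_p[n]^2\Big(1-\frac{m_p[n]}{f_p[n]}\Big).$$

For Algorithm 2, the factors in parentheses in the last two displays are $u_p[n]$ and $0$. For Algorithm 1, both are non-negative when $u_p[n]\ge0$. When $v=-u_p[n]>0$, Lemma 1 and $v<0.4$ give
$$\frac{f_p[n+1]}{m_p[n]}-1\le\frac{m_p[n]}{f_p[n]}-1=\frac{e^v-1}v-1\le\frac{v/2}{1-v/3}\le\frac{15}{26}v .$$
Since $0.043\cdot15/13<1/20$, both algorithms satisfy
$$\sum_{n=0}^{D-1}\beta_nU_n\ge-\omega\sum_{n=0}^{D-1}\sum_pm_p[n]\,x_p[n]^2\,u_p[n]^-,\qquad\omega=\frac1{20a}.\tag{B.8}$$

**Step 4: the size of $S_n$.** Since $\kappa_0\ge3/(2a)$, we have $S_0\ge1/(4a)>\omega$. For $n\ge1$, (B.6) gives $S_n=\vartheta q^n\Gamma_ns_n/(6as_{n+1})$. We claim that $\Gamma_ns_n/s_{n+1}\ge5/8$.

For $n\ge2$, this follows from $\Gamma_n\ge1$ and $s_n/s_{n+1}\ge n/(n+1)\ge2/3$. For $n=1$, we have $s_1/s_2\ge1/2$, and $q^D\ge1/2$ gives
$$\Gamma_1\ge1+\frac{q^2+q-1}{2q^3}\ge\frac54 .$$
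The last inequality holds because $2(q^2+q-1)-q^3$ is increasing on $[0,1]$ and positive at $q=0.7$. This proves the claim, and hence
$$S_n\ge\frac{5q^n}{96a}>\frac{61}{60}\,\omega q^n,\qquad1\le n<D .\tag{B.9}$$

**Step 5: a scalar inequality.** By (B.8), the inequality (B.7) follows if, for every day $n$ and path $p$, the numbers $u=u_p[n]$, $x=x_p[n]$ and $r=q^n$ satisfy
$$A_n(u-rx)^2+S_n(x^-)^3\ge\omega x^2u^- .\tag{B.10}$$
For $n=0$ this holds because $u=x$ and $S_0>\omega$. Let $n\ge1$. Recall that $A_n\ge2$, $r\ge1/2$ and $\omega|x|\le\omega R\le1/15$. There are three cases.

If $u\ge0$, the right-hand side of (B.10) is zero.

If $u<0\le x$, then $A_n(u-rx)^2\ge8rx\,u^-\ge4x\,u^-\ge\omega x^2u^-$.

If $u<0$ and $x=-y<0$, put $w=u-rx$, so that $u^-\le ry+|w|$. Then
$$\omega x^2u^--A_nw^2\le\omega ry^3+\big(\omega y^2|w|-2w^2\big)\le\omega ry^3+\frac{\omega^2y^4}8\le\omega ry^3+\frac{\omega y^3}{120}\le\frac{61}{60}\,\omega ry^3 .$$
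By (B.9), this is at most $S_ny^3$.

Thus (B.10) holds in all cases, so $Q\ge0$ and the lemma follows. □

## References

Bauschke, H.H., Bolte, J., Teboulle, M., 2017. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Mathematics of Operations Research 42 (2), 330–348.

Beckmann, M., McGuire, C.B., Winsten, C.B., 1956. Studies in the Economics of Transportation. Yale University Press.

Bertsekas, D.P., Tsitsiklis, J.N., 1989. Parallel and Distributed Computation: Numerical Methods. Prentice Hall.

Chotibut, T., Falniowski, F., Misiurewicz, M., Piliouras, G., 2019. The route to chaos in routing games: when is price of anarchy too optimistic? arXiv:1906.02486.

Chraibi, S., Iutzeler, F., Malick, J., Rogozin, A., 2024. Delay-tolerant distributed Bregman proximal algorithms. arXiv:2404.17190.

Drori, Y., Teboulle, M., 2014. Performance of first-order methods for smooth convex minimization: a novel approach. Mathematical Programming 145, 451–482.

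Falniowski, F., Mertikopoulos, P., 2024. On the discrete-time origins of the replicator dynamics: from convergence to instability and chaos. arXiv:2402.09824.

Farokhi, F., Johansson, K.H., 2015. A piecewise-constant congestion taxing policy for repeated routing games. Transportation Research Part B 78, 123–143.

Feyzmahdavian, H.R., Aytekin, A., Johansson, M., 2015. An asynchronous mini-batch algorithm for regularized stochastic optimization. arXiv:1505.04824.

Fischer, S., Vöcking, B., 2009. Adaptive routing with stale information. Theoretical Computer Science 410 (36), 3357–3371.

Krichene, W., Drighès, B., Bayen, A.M., 2014. On the convergence of no-regret learning in selfish routing. In: Proceedings of the 31st International Conference on Machine Learning, pp. 163–171.

Lan, G., 2016. Gradient sliding for composite optimization. Mathematical Programming 159, 201–235.

Losert, V., Akin, E., 1983. Dynamics of games and genes: discrete versus continuous time. Journal of Mathematical Biology 17, 241–251.

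Maheshwari, C., Kulkarni, K., Wu, M., Sastry, S., 2021. Dynamic tolling for inducing socially optimal traffic loads. arXiv:2110.08879.

Maheshwari, C., Kulkarni, K., Wu, M., Sastry, S., 2024. Adaptive incentive design with learning agents. arXiv:2405.16716.

Nesterov, Y., 2004. Introductory Lectures on Convex Optimization: A Basic Course. Kluwer.

Olszewski, P., Xie, L., 2005. Modelling the effects of road pricing on traffic in Singapore. Transportation Research Part A 39, 755–772.

Palaiopanos, G., Panageas, I., Piliouras, G., 2017. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. arXiv:1703.01138.

Pigou, A.C., 1932. The Economics of Welfare, fourth ed. Macmillan, London.

Piliouras, G., Gemp, I., Liu, S., Marris, L., 2026. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.

Vasileiou, G., Zhang, L., Zhang, S., 2026. Incentive design without hypergradients: a social-gradient method. arXiv:2604.11346.

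Ye, H., Yang, H., Tan, Z., 2015. Learning marginal-cost pricing via a trial-and-error procedure with day-to-day flow dynamics. Transportation Research Part B 81, 794–807.
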